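# Second-Order Kernel Online Learning with Mixable Losses and Revocable Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order methods for *kernel online convex optimization* (KOCO) have a regret governed by the effective dimension $d_{\rm eff}$ of the data. Their sketched versions depend on a directional curvature constant, which for the logistic loss is exponentially small in the range of the comparator. We show that this assumption can be replaced by mixability. For every convex, Lipschitz and mixable family of losses, smooth or not, we obtain expected regret $\alpha\|\mathbf u\|^2+\widetilde O(d_{\rm eff})$ against any comparator $\mathbf u$, with $\widetilde O(T+d_{\rm eff}^2)$ space and amortized time per round. For exp-concave losses, we obtain with high probability the bound of the exact kernel online Newton step, up to a constant factor and an additive logarithm, with the curvature constant replaced by the exp-concavity constant. A rounding step lowers the cost further. If the kernel eigenvalues decay polynomially with any degree $\beta>1$, the regret is $O(T^{1/(\beta+1)})$, which is minimax optimal, and the cost per round is $O(T^{4\beta/(\beta+1)^2})=o(T)$.

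## 1. Introduction

In KOCO, a player receives $T$ points one at a time, predicts a real number for each, and pays a convex loss. Its regret is measured against a function $\mathbf u$ in a reproducing kernel Hilbert space (RKHS). Functional gradient descent (Kivinen et al., 2004) has regret $O(\sqrt T)$ and costs $O(t)$ at round $t$. We study how much structure in the losses, and how much computation, a faster rate requires.

**Curved losses.** Calandriello et al. (2017a) consider $L$-Lipschitz losses that satisfy
$$\ell(v)\ge \ell(y)+\ell'(y)(v-y)+\tfrac\sigma2\big(\ell'(y)(v-y)\big)^2\qquad\text{for } y,v\in[-C,C].\tag{1}$$
Their kernel version (KONS) of the online Newton step (Hazan et al., 2007) has regret $\alpha\|\mathbf u\|^2+O(\sigma^{-1}d_{\rm eff}\log T)$ and costs $O(t^2)$ per round. Their main result (Thm. 3) concerns Sketched-KONS, which multiplies the second term by up to $1/\gamma$ and costs $\widetilde O(t+d_{\rm eff}^2+\gamma^2t^2)$; the term $t$ is noted in their Sect. 6.

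Condition (1) is restrictive. For the logistic loss it forces $\sigma\le e^{-C}$. For the 1-exp-concave losses $-\log(1+\epsilon\pm v)$ on $[-1,1]$ it forces $\sigma\le\epsilon$.

**Approximate second-order methods.** Later sketches keep (1) or specialize to the squared loss. Pros-N-KONS (Calandriello et al., 2017b) restarts whenever its dictionary grows, which multiplies the regret by the dictionary size. FORKS (Wen et al., 2024) also uses (1) and restarts. For the squared loss and eigenvalue decay of degree $\beta$, Jézéquel et al. (2019) reach regret $\widetilde O(T^{1/(\beta+1)})$ at a cost quadratic in a dictionary of size $\widetilde O(T^{2\beta/(\beta^2-1)})$. Li and Liao (2023) reach it with space $O(T^{2(1+5\beta)/(\beta(1+\beta))})$, and report sublinear cost for $\beta\ge10$.

**Mixable losses.** Mixability (Vovk, 1998) is weaker than exp-concavity, and the logistic loss is 1-mixable on the whole real line. For smooth log-likelihoods, Gaussian process prediction has log-determinant regret (Kakade et al., 2005), but it integrates a $t$-dimensional posterior. Such methods are expensive even in fixed dimension (Foster et al., 2018; Di Gennaro et al., 2026). For the logistic loss and $\|\mathbf u\|\le B$, the kernel version of AIOLI (Jézéquel et al., 2020) has regret $\widetilde O(\alpha B^2+B\,d_{\rm eff}(B\alpha))$ and costs $O(T^2)$ per round. Its authors ask whether kernel approximation can reduce this cost.

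**Contributions.** We strengthen the Sketched-KONS theorem in three ways.

1. Mixability replaces (1), and comparators need not be clipped (Thm. 2). The regret has log-determinant form, times a factor that is constant when $\alpha$ is bounded away from zero and is never more than $O(\log T)$.
2. For exp-concave losses, the exp-concavity constant replaces $\sigma$ in a high-probability bound. The factor $1/\gamma$ and the cost $\gamma^2t^2$ both disappear (Thm. 2).
3. For all these losses and every degree $\beta>1$, we obtain the optimal rate at sublinear cost per round (Thm. 3 and Cor. 1).

Several ingredients come from earlier work. Leverage-based online sampling is due to Cohen et al. (2016) and was kernelized by Calandriello et al. (2017a). *Revocation*, the removal of a rank-one term from the metric once the iterate has moved away, appears in finite dimension in Gupta et al. (2026) and Sakaue (2026). We claim no novelty for that step. Our rounding combines residual-based sampling (Bhaskara et al., 2019) with unbiased removal of support vectors (Zhao et al., 2012). We add a dimension-free analysis of sampling combined with revocation, and prediction rules that reduce mixable losses to it.

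## 2. Background

**Notation.** We write $\|\mathbf v\|_{\mathbf A}^2=\mathbf v^\top\mathbf A\mathbf v$ and $x_+=\max\{x,0\}$, and set $\operatorname{sign}(0)=1$. The letter $c$ denotes an absolute constant that may change between statements. For $\delta\in(0,1)$, let $\iota=\log(4T/\delta)$. The Huber function is $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-1/2$ otherwise. We set $H_1(x)=|x|$ and $H_2=H$.

**Kernels.** The $t$-th point has a feature vector $\boldsymbol\phi_t$ in the RKHS $\mathcal H$, with $0<\|\boldsymbol\phi_t\|\le1$. Features are accessed only through inner products. With $\mathbf K$ the $T\times T$ kernel matrix, define
$$d_{\rm eff}(\rho)=\operatorname{Tr}\big(\mathbf K(\mathbf K+\rho\mathbf I)^{-1}\big),\qquad \Gamma(\rho)=\log\det(\mathbf I+\mathbf K/\rho).$$
By Lemma 3 of Calandriello et al. (2017a), $\Gamma(\rho)\le d_{\rm eff}(\rho)(1+\log(1+T/\rho))$.

**Kernelized online convex optimization.** Predictions lie in $\mathcal Y$, which is either $[-C,C]$ or $\mathbb R$, and $\Pi$ is the projection onto $\mathcal Y$. The adversary fixes in advance the points and the losses $\ell_t$, which belong to a known family $\mathcal L$. At round $t$, the player sees the point, predicts $\hat y_t\in\mathcal Y$, and may then evaluate $\ell_t'$ at up to three arguments. Here $\ell'$ is the right derivative, or the left derivative at the right end of the domain.

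For $\mathbf u\in\mathcal S=\{\mathbf u:\boldsymbol\phi_t^\top\mathbf u\in\mathcal Y\text{ for all }t\}$, the regret is
$$R_T(\mathbf u)=\sum_{t=1}^T\big(\ell_t(\hat y_t)-\ell_t(\boldsymbol\phi_t^\top\mathbf u)\big).$$

**Assumption 1.** Every $\ell\in\mathcal L$ is convex and $L$-Lipschitz on $\mathcal Y$.

**Assumption 2** ($\kappa$-mixability). For all $v,v'\in\mathcal Y$ and $\tau\in(0,1)$, there is a point $y=\operatorname{Mix}(v,v';\tau)\in\mathcal Y$ such that
$$e^{-\kappa\ell(y)}\ge(1-\tau)e^{-\kappa\ell(v)}+\tau e^{-\kappa\ell(v')}\qquad\text{for all }\ell\in\mathcal L.$$
There is also a known $y_0\in\mathcal Y$ with $\ell(y_0)\le\inf\ell+1/\kappa$ for all $\ell\in\mathcal L$.

When $\mathcal Y$ is bounded, $y_0$ exists automatically. The sets $\{\ell\le\min\ell+1/\kappa\}$ are compact intervals, and any two contain the equal-weight mix of the two minimizers. Hence they all share a point.

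The logistic losses $\log(1+e^{\pm v})$ satisfy both assumptions on $\mathbb R$ with $L=\kappa=1$ and $y_0=0$; Mix averages the predicted probabilities. If the losses are $\kappa$-*exp-concave*, meaning that $e^{-\kappa\ell}$ is concave, then Mix is the weighted mean.

Condition (1) implies $\sigma$-exp-concavity. Indeed, for $f=e^{-\sigma\ell}$ and $x=\sigma\ell'(y)h$ it gives
$$f(y+h)+f(y-h)\le2f(y)e^{-x^2/2}\cosh x\le2f(y).$$

We count an exact arithmetic operation, a coin flip, and an evaluation of the kernel, of $\ell'$ or of Mix as one unit of time. Storing a point takes one unit of space.

## 3. Kernel Newton Step with Revocation

Our algorithm keeps an iterate $\mathbf w\in\mathcal H$ and a dictionary $\mathcal I$ of past rounds. Each $i\in\mathcal I$ has a center $z_i$ and a scale $\lambda_i$. Given $a>0$ and $\nu\in\{0,1\}$, let
$$q_i(\mathbf v)=\lambda_i(\boldsymbol\phi_i^\top\mathbf v-z_i),\qquad \boldsymbol\psi_i=(\boldsymbol\phi_i,\,-\nu\sqrt a\,z_i)\in\mathcal H\oplus\mathbb R,$$
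$$\mathbf A=a\mathbf I+\sum_{i\in\mathcal I}\lambda_i^2\boldsymbol\phi_i\boldsymbol\phi_i^\top,\qquad \mathbf M=a\mathbf I+\sum_{i\in\mathcal I}\lambda_i^2\boldsymbol\psi_i\boldsymbol\psi_i^\top .$$
Fix $\theta=1/1536$. There are two modes.

- The *plain* mode has $\nu=0$ and $\theta_0=\theta$. It gives bounds in expectation.
- The *boosted* mode has $\nu=1$ and $\theta_0=\min\{\theta,1/(12\iota)\}$. It gives bounds with high probability.

The losses enter only through a *prediction rule*, specified in Sect. 4, which comes with an exponent $k\in\{1,2\}$.

> **Algorithm 1.** Start from $\mathbf w=0$ and $\mathcal I=\emptyset$. For $t=1,\dots,T$:
>
> 1. Compute $z_t=\boldsymbol\phi_t^\top\mathbf w$ and $s_t=\|\boldsymbol\psi_t\|_{\mathbf M^{-1}}$.
> 2. Pass $(z_t,s_t)$ to the rule. It predicts $\hat y_t$, observes the loss, and returns $g_t\in\mathbb R$ and $b_t\ge0$.
> 3. Set $\lambda_t=\max\{b_t,\theta_0/s_t\}$ and $p_t=(b_t/\lambda_t)^k$. Draw $Z_t\sim\operatorname{Ber}(p_t)$, and insert $t$ into $\mathcal I$ if $Z_t=1$.
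> 4. Call $\operatorname{Move}(g_t\boldsymbol\phi_t)$.
>
> $\operatorname{Move}(\mathbf v)$: set $\mathbf w\leftarrow\mathbf w-\mathbf A^{-1}\mathbf v$. Then *revoke*, that is, delete from $\mathcal I$, every $i$ with $|q_i(\mathbf w)|>1/2$.

**Lemma 1.** Let $m$ be the largest size reached by $\mathcal I$. Alg. 1 can be run with $O(T+m^2)$ space and $O(T+m^2)$ amortized time per round.

**Definition 1.** A rule is $\rho$-*admissible* if in every round
$$|g_t|s_t\le\tfrac12,\qquad b_ts_t\le\theta,\qquad \max\{g_t^2,\ b_t^k(\theta/s_t)^{2-k}\}\le a/\rho .$$
The *surrogate regret* of round $t$ is the function
$$F_t(\xi)=-g_t\xi-6H_k(b_t\xi)-\tfrac12g_t^2s_t^2+\tfrac1{32}(b_ts_t/\theta)^k .$$

**Theorem 1.** Run Alg. 1 with a $\rho$-admissible rule. Fix $\mathbf u\in\mathcal H$ and let $\xi_t=\boldsymbol\phi_t^\top\mathbf u-z_t$.

**(1)** In plain mode,
$$\mathbb E\sum_tF_t(\xi_t)\le a\|\mathbf u\|^2+c\,\Gamma(\rho),\qquad \mathbb E\,m^2\le c\,(1+\Gamma(\rho))^2 .$$

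**(2)** In boosted mode, with probability at least $1-\delta$,
$$\sum_tF_t(\xi_t)\le a\|\mathbf u\|^2+c\,\iota^{2-k}(\Gamma(\rho)+\iota),\qquad m\le c\,\iota^2(\Gamma(\rho)+\iota).$$

Two features of $F_t$ let us dispense with (1). Its curvature term grows only linearly for large $\xi$, as a Lipschitz loss does. Its last term is nonnegative, and can pay for predicting away from $z_t$.

## 4. Prediction Rules

In this section $\kappa=1$. The general case follows by replacing $(\ell_t,L,\alpha)$ with $(\kappa\ell_t,\kappa L,\kappa\alpha)$, which leaves
$$\rho=\alpha/(\kappa L^2)$$
unchanged. Each rule has a scale $\mu$, and Alg. 1 is run with $a=\alpha/\mu$. We omit the index $t$.

**Mixable losses.** Extend each loss to $\mathbb R$ by $\ell(v)=\ell(\Pi v)+L|v-\Pi v|$, and let Mix project its arguments onto $\mathcal Y$. Assumptions 1–2 then hold on $\mathbb R$, and Mix still takes values in $\mathcal Y$.

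> **Rule M** (parameter $\Lambda\ge1$; $k=1$, $\mu=256\Lambda$).
>
> Let $y^\circ=\operatorname{Mix}(z-s,z+s;\frac12)$. Let $y'$ be the point closest to $y^\circ$ with $|y'-z|\le\min\{s,Ls^2\}$. Predict $\hat y=\operatorname{Mix}(y',y_0;\frac1{T+1})$.
>
> Observe $g_\pm=\ell'(z\pm s)$ and $\ell'(z)$. Let $\bar g=(g_++g_-)/2$ and $j=(g_+-g_-)/2$.
>
> - **(M1)** If $(|\bar g|+j)s\le\Lambda$, set $J=\min\{j,L^2s\}$ and $\tilde g=\ell'(z)+\frac Jj(\bar g-\ell'(z))$, with $0/0=1$.
> - **(M2)** Otherwise, set $J=\Lambda/(2s)$ and $\tilde g=J\operatorname{sign}(\bar g)$.
>
> Return $g=\tilde g/\mu$ and $b=J/(6\mu)$.

Mixing $z-s$ with $z+s$ gains when the loss is nearly linear between them. It loses when the slope changes, but that change is curvature which the sketch can store. Limiting the displacement to $Ls^2$ handles kinks. The last mix bounds the loss of a single round, like the smoothing step of Foster et al. (2018).

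**Lemma 2.** Under Asm. 1–2, Rule M is $\rho$-admissible. If $\Lambda\ge1+\log(T+1)$ or $\Lambda\ge Ls$, then
$$\ell(\hat y)-\ell(z+\xi)\le\mu F(\xi)+1/T\qquad\text{for all }\xi\in\mathbb R.$$

**Exp-concave losses.** For $\mathcal Y=[-C,C]$, the next rule uses only the derivative at the prediction. Its treatment of the derivative at a clipped prediction follows Cutkosky (2020).

> **Rule E** ($k=2$, $\mu=128$).
>
> - **(E1)** If $Ls>1$ and $|z|+s>C$, predict $\hat y=\operatorname{sign}(z)(C-s)_+$. Return $g=3\operatorname{sign}(z)/(256s)$ and $b=\theta/s$.
> - **(E2)** Otherwise, predict $\hat y=\Pi z$. Let $\dot g=\ell'(\hat y)$, and reset $\dot g$ to $0$ if $\dot g\,(z-\hat y)<0$. Return $g=\dot g/\mu$ and $b=\theta|\dot g|$.

**Lemma 3.** For 1-exp-concave losses on $[-C,C]$ that satisfy Asm. 1, Rule E is $\rho$-admissible, and
$$\ell(\hat y)-\ell(z+\xi)\le\mu F(\xi)\qquad\text{whenever }|z+\xi|\le C.$$

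## 5. Sketched ONS for Mixable Losses

Combining the two previous sections gives the main result.

**Theorem 2.** Let $\alpha>0$, $\rho=\alpha/(\kappa L^2)$ and $\mathbf u\in\mathcal S$, and suppose that Asm. 1 holds.

**(1)** Under Asm. 2, Alg. 1 in plain mode with Rule M and $\Lambda=1+\min\{256/\rho,\ \log(T+1)\}$ satisfies
$$\mathbb E R_T(\mathbf u)\le\alpha\|\mathbf u\|^2+\frac{c\,\Lambda}\kappa\big(1+\Gamma(\rho)\big).\tag{2}$$
In boosted mode with $\Lambda=1+\log(T+1)$, with probability at least $1-\delta$,
$$R_T(\mathbf u)\le\alpha\|\mathbf u\|^2+\frac{c\,\iota^2}\kappa\big(\Gamma(\rho)+\iota\big).$$

**(2)** For $\kappa$-exp-concave losses on $[-C,C]$, Rule E in plain mode satisfies (2) with $\Lambda=1$. In boosted mode, with probability at least $1-\delta$,
$$R_T(\mathbf u)\le\alpha\|\mathbf u\|^2+\frac c\kappa\big(\Gamma(\rho)+\iota\big).\tag{3}$$

In plain mode, the space and the amortized time per round are $O(T+\Gamma(\rho)^2)$ in expectation. In boosted mode they are $O(T+\iota^4(\Gamma(\rho)+\iota)^2)$, on the same event as the regret bound.

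The term $T$ in the cost comes from evaluating $\mathbf w$, whose expansion involves every past point. To reduce it, we keep the projection of each point onto a small basis, and keep the remainder only with small probability.

> **Algorithm 2** (parameters $\gamma\in(0,1]$ and $\varepsilon>0$). Run Alg. 1 in plain mode with a basis $\mathcal B$ and a queue, both initially empty.
>
> 1. At the start of round $t$, let $d_t$ be the distance from $\boldsymbol\phi_t$ to $\operatorname{span}\{\boldsymbol\phi_i:i\in\mathcal B\}$. Add $t$ to $\mathcal B$ with probability $\min\{1,d_t^2/\varepsilon\}$. Let $\mathbf r_t$ be the component of $\boldsymbol\phi_t$ orthogonal to the resulting span.
> 2. At step 4 of Alg. 1, enqueue $(t,g_t)$. Whenever any call to Move revokes an index $i$, enqueue $(i,\lambda_iq_i(\mathbf w))$.
> 3. At the end of the round, process items until the queue is empty. For an item $(i,\eta)$, let $e=|\eta|\,\|\mathbf r_i\|/\sqrt a$ and $\pi=\min\{1,\gamma+2e\}$. Draw $\chi\sim\operatorname{Ber}(\pi)$ and call $\operatorname{Move}\big(\eta(\chi/\pi-1)\mathbf r_i\big)$.

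**Theorem 3.** In either plain-mode setting of Thm. 2, let $\varepsilon\le\gamma\rho$. Then Alg. 2 satisfies
$$\mathbb E R_T(\mathbf u)\le\alpha\|\mathbf u\|^2+\frac{c\,\Lambda}\kappa\Big(1+\Gamma(\rho)+\frac{\varepsilon}{\gamma\rho}\,\Gamma(\varepsilon)\Big).$$
Its expected space and amortized time per round are $O(1+\gamma T+\Gamma(\varepsilon)^2)$.

**Corollary 1.** Suppose that Asm. 1–2 hold and that the $i$-th eigenvalue of $\mathbf K$ is at most $Ti^{-\beta}$, with $\beta>1$. Let $D=(\kappa^2L^2B^2T)^{1/(\beta+1)}$, and assume $1\le D\le T$. With parameters depending on $(\beta,\kappa,L,B,T)$, Alg. 2 satisfies
$$\mathbb E R_T(\mathbf u)=O(\Lambda D/\kappa)\qquad\text{for all }\mathbf u\in\mathcal S\text{ with }\|\mathbf u\|\le B,$$
where $\Lambda\le257$ if $D^\beta\le T$, and $\Lambda\le 1+\log(T+1)$ always. Its expected space and amortized time per round are $O\big(D^2+(TD^{\beta-1})^{2/(\beta+1)}\big)$. The hidden constants depend only on $\beta$.

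For the logistic loss, every algorithm has expected regret $\Omega(D)$ on some such instance.

For fixed $\kappa$, $L$ and $B$, this is regret $O(T^{1/(\beta+1)})$ at cost $O(T^{4\beta/(\beta+1)^2})$.

**Proof sketch.** Each dictionary element contributes a Huber term to a Bregman potential. Revocation keeps the iterate where these terms are quadratic, so Move is an exact Newton step. Each revocation also gains a constant, which pays for the insertion it undoes. The elements that survive are controlled by a determinant whose expectation is at most $e^{\Gamma(\rho)}$ in plain mode. Lemmas 2–3 turn the resulting bound into regret. Rounding is unbiased, so only its variance is added.

## 6. Discussion

**Regret guarantees.** Under (1), we may take $\kappa=\sigma$ in (3). This gives the bound of exact KONS up to a constant factor and the additive term $\iota/\sigma$. Any larger valid $\kappa$ improves it, because $\kappa^{-1}\Gamma(\alpha/(\kappa L^2))$ decreases in $\kappa$.

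The improvement is largest for the logistic loss. For a normalized kernel, the log-determinant term of KONS is at least $\sigma^{-1}\log(1+\sigma T/\alpha)$, which is $\Omega(\min\{e^C,T/\alpha\})$ however fast the spectrum decays. In contrast, (2) does not involve $C$. Under polynomial decay, the bound of kernel AIOLI optimizes to $\widetilde O(BT^{1/(\beta+1)})$. Cor. 1 replaces $B$ by the optimal $B^{2/(\beta+1)}$.

**Computational speedup.** The exponent $4\beta/(\beta+1)^2$ is below 1 for every $\beta>1$. It is also below the exponents $4\beta/(\beta^2-1)$ and $2(1+5\beta)/(\beta(1+\beta))$ obtained for the squared loss by Jézéquel et al. (2019) and Li and Liao (2023).

Suppose instead that $\Gamma(\varepsilon)$ is polylogarithmic in $T/\varepsilon$, as for the Gaussian kernel on a bounded set of fixed dimension. Taking $\alpha=1/(\kappa B^2)$, $\gamma=1/T$ and $\varepsilon=\rho/T$ makes both the bound on $\kappa\,\mathbb ER_T$ and the cost polylogarithmic in $T$ and $\kappa LB$.

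**Non-smooth losses.** The usual Bayesian argument does not give (2), even with unlimited computation. Take $T$ orthogonal features of norm $T^{-1/2}$, $\alpha=1$, and the exp-concave loss $|v|+v^2/2$ on $[-1,1]$, extended as in Sect. 4. Then $\Gamma(\rho)=O(1)$ and the comparator $0$ has no loss. Yet the cumulative mix loss under a standard Gaussian prior is $\Theta(\sqrt T)$. Rule M avoids this first-order cost by limiting its displacement to $Ls^2$.

**Limitations and open problems.** For general mixable losses and small $\rho$, bound (2) carries a factor $\log T$, and the high-probability bound carries $\iota^2$. We do not remove these factors. Thm. 3 holds only in expectation, and we prove no lower bound on its cost. The time bounds are amortized, the adversary is oblivious, and the constants are large and not optimized.

## A. Preliminary results

The algorithms flip finitely many coins, so all expectations below are finite.

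**Proposition 1.** The Huber function satisfies:

- (a) $H(x)\ge bx-b^2/2$ for $|b|\le1$, and $|x|-\frac12\le H(x)\le|x|$;
- (b) $b^2H(x)\le H(bx)\le bH(x)$ for $b\in[0,1]$;
- (c) $\|\mathbf x\|_2\le\frac12+\sum_iH(x_i)$;
- (d) $\log(1-x)\le-x-\frac12H(x)$ for $x<1$.

*Proof.* Part (a) follows from $H(x)=\max_{|b|\le1}(bx-b^2/2)$. The function $H$ is convex, $H(\sqrt{\cdot})$ is concave, and both vanish at $0$. This gives (b). It also gives $H(\|\mathbf x\|_2)\le\sum_iH(x_i)$, hence (c).

For $x\ge0$, (d) follows from the Taylor series. For $x=-r<0$, it follows because $r-\log(1+r)$ has derivative $r/(1+r)\ge\frac12\min\{r,1\}$. ∎

**Proposition 2.** Let $\omega_t\ge0$ be an adapted sequence whose conditional means are at most $1/\rho$. Then
$$\mathbb E\det\Big(\mathbf I+\sum_t\omega_t\boldsymbol\phi_t\boldsymbol\phi_t^\top\Big)\le e^{\Gamma(\rho)}.$$
In particular, the log-determinant has mean at most $\Gamma(\rho)$, and exceeds $\Gamma(\rho)+x$ with probability at most $e^{-x}$.

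*Proof.* Let
$$Q_t=\det\Big(\mathbf I+\sum_{i\le t}\omega_i\boldsymbol\phi_i\boldsymbol\phi_i^\top+\rho^{-1}\sum_{i>t}\boldsymbol\phi_i\boldsymbol\phi_i^\top\Big).$$
By the matrix determinant lemma, $Q_t$ is affine and nondecreasing in $\omega_t$. Hence it is a supermartingale, and $Q_0=e^{\Gamma(\rho)}$. The last claims follow from the inequalities of Jensen and Markov. ∎

**Proposition 3.** Let $Z_t\sim\operatorname{Ber}(p_t)$ for $t\le T$, where $p_t$, $X_t\ge0$ and $W_t\in[0,1]$ are determined before $Z_t$ is drawn.

- (a) With probability at least $1-e^{-\iota}$, $\ \sum_tp_tW_t\le2\sum_tZ_tW_t+2\iota$.
- (b) With probability at least $1-Te^{-\iota}$, $\ \sum_tZ_tX_t\le2\sum_tp_tX_t+4\iota\max_tX_t$.

*Proof.* For $x\in[0,1]$ and $Z\sim\operatorname{Ber}(p)$, we have $\mathbb Ee^{-Zx}\le e^{-px/2}$ and $\mathbb Ee^{Zx}\le e^{2px}$. The first bound and Markov's inequality give (a).

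For (b), whenever $X_i>0$, let $h_i$ be the least integer power of two with $h_i\ge X_i$. The process
$$n\mapsto\exp\sum_{t=i}^n\mathbb 1\{X_t\le h_i\}(Z_t-2p_t)X_t/h_i$$
is a supermartingale. By Ville's inequality and a union bound, all these processes stay below $e^\iota$ with probability at least $1-Te^{-\iota}$.

Cut time into blocks that start at the indices $i$ where $h_i$ sets a strict record. In such a block every $X_t$ is at most $h_i$, so the block contributes at most $\iota h_i$ to $\sum_t(Z_t-2p_t)X_t$. The record values sum to at most $4\max_tX_t$. ∎

## B. Proofs for Section 3

**Proof of Lemma 1.** We maintain the values $q_i(\mathbf w)$ for $i\in\mathcal I$, and the representation
$$a\mathbf w=-\mathbf h-\sum_{i\in\mathcal I}\lambda_iq_i(\mathbf w)\boldsymbol\phi_i,\tag{4}$$
where $\mathbf h$ is stored as a linear combination of features. An insertion preserves (4), because $q_t(\mathbf w)=0$ at that time. The update $\mathbf w\leftarrow\mathbf w-\mathbf A^{-1}\mathbf v$ preserves it if we add $\mathbf v$ to $\mathbf h$. A revocation preserves it if we add $\lambda_iq_i(\mathbf w)\boldsymbol\phi_i$ to $\mathbf h$. Thus $z_t$ costs $O(t)$.

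Let $\mathbf V$ have columns $\lambda_i\boldsymbol\phi_i$ for $i\in\mathcal I$. The update changes the vector $(q_i(\mathbf w))_i$ by
$$-\mathbf V^\top\mathbf A^{-1}\mathbf v=-(\mathbf V^\top\mathbf V+a\mathbf I)^{-1}\mathbf V^\top\mathbf v .$$
If $\bar{\mathbf V}$ has columns $\lambda_i\boldsymbol\psi_i$, the Woodbury identity gives
$$a s_t^2=\|\boldsymbol\psi_t\|^2-\boldsymbol\psi_t^\top\bar{\mathbf V}(\bar{\mathbf V}^\top\bar{\mathbf V}+a\mathbf I)^{-1}\bar{\mathbf V}^\top\boldsymbol\psi_t .$$
Both formulas use only inner products. Block inversion updates both inverses in $O(m^2)$ time per insertion or revocation. There are at most $T$ of each. ∎

**Proof of Theorem 1.** Write $U=\sqrt a\|\mathbf u\|$, and let $N$ be the total number of revocations. Define
$$X_t=H(\lambda_t\xi_t),\qquad W_t=(\lambda_ts_t/\theta)^k,\qquad Y=\sum_tZ_tX_t,\qquad P=\sum_tp_tX_t .$$
Note that $q_t(\mathbf u)=\lambda_t\xi_t$. Admissibility and Prop. 1(a,b) give
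$$\theta_0\le\lambda_ts_t\le\theta,\qquad p_t\lambda_t^2\le a/\rho,\qquad p_tW_t=(b_ts_t/\theta)^k,\qquad p_tX_t\le H_k(b_t\xi_t).\tag{5}$$

Restricting $s_t=\sup_{\mathbf x\ne0}\boldsymbol\psi_t^\top\mathbf x/\|\mathbf x\|_{\mathbf M}$ to vectors with last coordinate zero shows that $s_t\ge\|\boldsymbol\phi_t\|_{\mathbf A^{-1}}$. An insertion only increases $\mathbf A$. So the argument of Move satisfies $\|g_t\boldsymbol\phi_t\|_{\mathbf A^{-1}}\le|g_t|s_t\le\frac12$.

**Step 1: The potential.** For $|x_0|\le1$, let $\Delta(x,x_0)=H(x)-x_0x+x_0^2/2$, which is nonnegative. Define
$$\Psi=\frac a2\|\mathbf u-\mathbf w\|^2+\sum_{i\in\mathcal I}\Delta\big(q_i(\mathbf u),q_i(\mathbf w)\big).$$
Initially $\Psi=U^2/2$. Outside calls to Move, $|q_i(\mathbf w)|\le\frac12$ for all $i\in\mathcal I$. We follow $\Psi$ through the three operations.

*Insertion* of $t$ increases $\Psi$ by $\Delta(\lambda_t\xi_t,0)=X_t$.

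*An update* with $\|\mathbf v\|_{\mathbf A^{-1}}\le\frac12$ changes each $q_i(\mathbf w)$ by at most $\|\lambda_i\boldsymbol\phi_i\|_{\mathbf A^{-1}}\|\mathbf v\|_{\mathbf A^{-1}}\le\frac12$. All these values therefore stay in $[-1,1]$. As a function of $\mathbf w$, $\Psi$ equals $\frac12\|\mathbf u-\mathbf w\|_{\mathbf A}^2$ plus a constant. Hence it changes by exactly
$$\mathbf v^\top(\mathbf u-\mathbf w)+\tfrac12\|\mathbf v\|_{\mathbf A^{-1}}^2,\tag{6}$$
where $\mathbf w$ is the iterate before the update. For $\mathbf v=g_t\boldsymbol\phi_t$, this is at most $g_t\xi_t+\frac12g_t^2s_t^2$.

*Revocation* of $i$ removes $\Delta(x,x_0)$, where $x=q_i(\mathbf u)$ and $x_0=q_i(\mathbf w)$ has $\frac12<|x_0|\le1$. Prop. 1(a) with $b=x_0/2$ gives $2H(x)\ge x_0x-x_0^2/4$. Therefore
$$\Delta(x,x_0)+H(x)\ge x_0^2/4\ge\tfrac1{16},$$
and $\Psi$ changes by at most $X_i-\frac1{16}$.

Each inserted index is revoked at most once, and $\Psi\ge0$ at the end. Summing the changes and using (5),
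$$\sum_tF_t(\xi_t)\le\frac{U^2}2+(2Y-6P)+\Big(\frac1{32}\sum_tp_tW_t-\frac N{16}\Big).\tag{7}$$

**Step 2: Counting the surviving elements.** Let
$$G=\log\det\Big(\mathbf I+a^{-1}\sum_tZ_t\lambda_t^2\boldsymbol\psi_t\boldsymbol\psi_t^\top\Big).$$
Fix the dictionary $\mathcal I$ at any moment. For $i\in\mathcal I$, let
$$\mathbf M_i'=a\mathbf I+\sum_{l\in\mathcal I,\,l<i}\lambda_l^2\boldsymbol\psi_l\boldsymbol\psi_l^\top.$$
Revoked indices never return, so every $l$ in this sum was present at the start of round $i$. Hence $\mathbf M_i'$ is dominated by the matrix $\mathbf M$ of that round, and $\boldsymbol\psi_i^\top(\mathbf M_i')^{-1}\boldsymbol\psi_i\ge s_i^2$.

The matrix determinant lemma now gives $\sum_{i\in\mathcal I}\log(1+\lambda_i^2s_i^2)\le G$, and so $\sum_{i\in\mathcal I}\lambda_i^2s_i^2\le2G$. Every inserted index is either revoked or belongs to the final dictionary. Using $\lambda_is_i\ge\theta_0$ and $W_i\le1$,
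$$m\le2G/\theta_0^2,\qquad\sum_tZ_tW_t\le N+2G\,\theta_0^{k-2}\theta^{-k}.\tag{8}$$

**Step 3: Plain mode.** By (5), Prop. 2 applies with $\omega_t=Z_t\lambda_t^2/a$. It gives $\mathbb EG\le\Gamma(\rho)$ and $\mathbb EG^2\le c(1+\Gamma(\rho))^2$. Moreover, $\mathbb EY=\mathbb EP$ and $\mathbb E\sum_tp_tW_t=\mathbb E\sum_tZ_tW_t$. Taking expectations in (7) and (8) proves part (1).

**Step 4: Boosted mode.** We first bound $G$. By Fischer's determinant inequality,
$$G\le\log\det\Big(\mathbf I+a^{-1}\sum_tZ_t\lambda_t^2\boldsymbol\phi_t\boldsymbol\phi_t^\top\Big)+\log\Big(1+\sum_tZ_t\lambda_t^2z_t^2\Big).$$
Each update moves $\sqrt a\,\mathbf w$ by at most $\frac12$, so $z_t^2\le T^2\|\boldsymbol\phi_t\|^2/a$. The argument of the last logarithm thus has mean at most $1+T^2\operatorname{Tr}(\mathbf K)/\rho\le T^2e^{\Gamma(\rho)}$. By Prop. 2 and Markov's inequality, with probability at least $1-2e^{-\iota}$,
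$$G\le2\Gamma(\rho)+4\iota .$$

Next we bound $Y$. Let $\bar{\mathbf u}=(\mathbf u,a^{-1/2})$, so that $\boldsymbol\psi_t^\top\bar{\mathbf u}=\xi_t$. If $p_t<1$, then $\lambda_ts_t=\theta_0$. With $\mathbf M$ and $\mathcal I$ taken at the start of round $t$, Cauchy–Schwarz and Prop. 1(c) give
$$X_t\le\lambda_t|\xi_t|\le\theta_0\|\bar{\mathbf u}\|_{\mathbf M}=\theta_0\Big(U^2+1+\sum_{i\in\mathcal I}(\lambda_i\xi_i)^2\Big)^{1/2}\le\theta_0\big(U+\tfrac32+Y\big).$$
Apply Prop. 3(b) to $X_t\mathbb 1\{p_t<1\}$. Rounds with $p_t=1$ contribute equally to $Y$ and $P$. Since $4\iota\theta_0\le\frac13$, with probability at least $1-Te^{-\iota}$,
$$Y\le2P+\tfrac13\big(U+\tfrac32+Y\big),\qquad\text{so}\qquad 2Y-6P\le U+\tfrac32\le\tfrac{U^2}2+2 .$$

Finally, by Prop. 3(a) and (8), the last bracket of (7) is at most $(\iota+2G\theta_0^{k-2}\theta^{-k})/16$, with probability at least $1-e^{-\iota}$.

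The failure probabilities sum to $(T+3)e^{-\iota}\le\delta$. Substituting into (7) and (8), and using $1/\theta_0\le c\,\iota$, proves part (2). ∎

## C. Proofs for Section 4

Throughout, $\kappa=1$ and $a/\rho=L^2/\mu$.

**Proof of Lemma 2.** We first check that in both cases
$$|\tilde g|s\le\Lambda,\qquad Js\le\Lambda,\qquad|\tilde g|\le L,\qquad J\le L^2s.$$
In (M1), this follows from $\tilde g\in[g_-,g_+]$ and the definition of $J$. In (M2), it follows from $Ls>\Lambda\ge1$, which gives $J<L/2\le L^2s$. Since $6\mu\theta=\Lambda$, these four bounds imply admissibility. Substituting $g$ and $b$,
$$\mu F(\xi)=-\tilde g\xi-J|\xi|-\frac{\tilde g^2s^2}{2\mu}+8Js.\tag{9}$$
The last mix in the rule guarantees
$$\ell(\hat y)\le\ell(y')+1/T,\qquad\ell(\hat y)\le\inf\ell+1+\log(T+1).\tag{10}$$

**Case (M2).** Here $Ls>\Lambda$, so by hypothesis $\Lambda\ge1+\log(T+1)$. Suppose $\bar g\ge0$; the other sign is symmetric. Then $g_+>\Lambda/s=2J$, and convexity gives
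$$\ell(z+\xi)\ge\inf\ell+2J(\xi-s)_+\ge\inf\ell+J\xi+J|\xi|-\Lambda .$$
By (10), $\ell(\hat y)-\ell(z+\xi)\le2\Lambda-J\xi-J|\xi|$. By (9), $\mu F(\xi)=(4-\frac1{2048})\Lambda-J\xi-J|\xi|$, which is larger.

**Case (M1): the comparator.** The derivative of $\ell$ lies in $[g_-,g_+]$ on $[z-s,z+s]$. It is at least $g_+$ to the right of this interval and at most $g_-$ to its left. Integrating,
$$\ell(z+\xi)\ge\ell(z)+\bar g\xi+j|\xi|-2js.$$
Give this inequality weight $J/j$, and give the tangent bound $\ell(z+\xi)\ge\ell(z)+\ell'(z)\xi$ weight $1-J/j$. Their sum is
$$\ell(z+\xi)\ge\ell(z)+\tilde g\xi+J|\xi|-2Js .$$
In view of (9) and (10), it now suffices to show
$$\ell(y')-\ell(z)+\frac{\tilde g^2s^2}{2\mu}\le2Js.\tag{11}$$

**Case (M1): the prediction.** If $j>L^2s$, then $Js=L^2s^2$. We have $\ell(y')-\ell(z)\le L|y'-z|\le Js$ and $\tilde g^2s^2\le Js$, so (11) holds.

Otherwise $J=j$ and $\tilde g=\bar g$. Put $x=|\bar g|s\le\Lambda$ and $n=\min\{x,x^2\}$. Then $\tilde g^2s^2/(2\mu)=x^2/(512\Lambda)\le n/512$. Convexity gives $\ell(z\pm s)\le\ell(z)\pm\bar gs+js$, so mixability yields
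$$\ell(y^\circ)-\ell(z)\le js-\log\cosh x\le js-\tfrac25n .$$
The last step holds because $\log\cosh(x)/x^2$ decreases, $\log\cosh(x)/x$ increases, and $\log\cosh1>\frac25$. The point $y'$ lies between $z$ and $y^\circ$. There are three possibilities.

- If $js\ge n/5$, convexity gives $\ell(y')-\ell(z)\le js$. Since $n/512\le js$, (11) holds.
- If $js<n/5$ and $y'=y^\circ$, then $\ell(y')-\ell(z)\le-n/5$, and (11) holds.
- If $js<n/5$ and $y'\ne y^\circ$, then $|y'-z|=\min\{s,Ls^2\}$. Since $\ell(y^\circ)<\ell(z)$, convexity gives $\ell(y')<\ell(z)$. Also $j<|\bar g|/5$, so all slopes on $[z-s,z+s]$ have the same sign and magnitude at least $\frac45|\bar g|$. Using $L\ge|\bar g|$,
$$\ell(y')-\ell(z)\le-\tfrac45|\bar g|\min\{s,Ls^2\}\le-\tfrac45n,$$
and (11) holds. ∎

**Proof of Lemma 3.** For $v\in[-C,C]$, concavity of $e^{-\ell}$ gives
$$0<e^{\ell(\hat y)-\ell(v)}\le1-\ell'(\hat y)(v-\hat y).\tag{12}$$
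In particular, $|\ell'(\hat y)|\,r\le1$ whenever both $\hat y\pm r$ lie in $[-C,C]$. Below, $v=z+\xi$.

**Case (E2).** Either $Ls\le1$, or $\hat y=z$ and both $z\pm s$ lie in $[-C,C]$. In both situations $|\dot g|s\le1$, and admissibility follows.

If $\dot g$ was reset to $0$, then $\hat y$ is an endpoint that minimizes $\ell$, and $F=0$. Otherwise $\dot g(z-\hat y)\ge0$, so (12) and Prop. 1(d) give
$$\ell(\hat y)-\ell(v)\le\log(1-\dot g\xi)\le-\dot g\xi-\tfrac12H(\dot g\xi).$$
This is at most $\mu F(\xi)$. Indeed, $6\mu H(\theta\dot g\xi)\le6\mu\theta H(\dot g\xi)=\frac12H(\dot g\xi)$, and the last two terms of $\mu F$ sum to $(4-\frac1{256})\dot g^2s^2\ge0$.

**Case (E1).** Admissibility follows from $1/s<L$. By symmetry take $z\ge0$. Then $z>C-s$, so $\xi<s$. We claim that
$$\ell(\hat y)-\ell(v)\le1+(-\xi)_+/s .$$
If $s\ge C$, then $\hat y=0$ and $|\ell'(0)|C\le1$, so the left side is at most 1. If $s<C$, then $\hat y=C-s$ and $|\ell'(\hat y)|s\le1$, so it is at most $|v-\hat y|/s$. The claim then follows from $v-\hat y\le s$ and $\hat y-v\le-\xi$.

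On the other hand,
$$\mu F(\xi)\ge3-\frac{3\xi}{2s}-\frac{|\xi|}{2s},$$
which is at least $1+(-\xi)_+/s$ for every $\xi<s$. ∎

## D. Proofs for Section 5

**Proof of Theorem 2.** Rescale so that $\kappa=1$.

For Rule M, we check the hypothesis of Lemma 2. It is immediate if $\Lambda=1+\log(T+1)$. Otherwise we are in plain mode with $\Lambda\ge256/\rho$. There $s_t^2\le1/a$, so
$$L^2s_t^2\le L^2\mu/\alpha=256\Lambda/\rho\le\Lambda^2 .$$

Summing Lemma 2 or Lemma 3 over the rounds gives $R_T(\mathbf u)\le\mu\sum_tF_t(\xi_t)+1$. Now apply Thm. 1 with $\mu a=\alpha$. For Rule M we have $k=1$ and $\mu=256\Lambda$, with $\Lambda\le2\iota$. For Rule E we have $k=2$ and $\mu=128$. Undoing the rescaling gives the regret bounds. The cost follows from Lemma 1 and the bounds on $m$. ∎

**Proof of Theorem 3.** Rescale again so that $\kappa=1$.

**Step 1: The basis.** Let $\pi_t'=\min\{1,d_t^2/\varepsilon\}$. Set $\omega_t=1/(\varepsilon\pi_t')$ if $t$ joins $\mathcal B$, and $\omega_t=0$ otherwise. The operator $\mathbf I+\sum_{i<t}\omega_i\boldsymbol\phi_i\boldsymbol\phi_i^\top$ is the identity on the orthogonal complement of the current span. Adding $t$ therefore multiplies its determinant by at least $1+\omega_td_t^2\ge2$.

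By Prop. 2, the final basis satisfies $\mathbb E\,2^{|\mathcal B|}\le e^{\Gamma(\varepsilon)}$. Hence
$$\mathbb E|\mathcal B|\le\Gamma(\varepsilon)/\log2,\qquad\mathbb E|\mathcal B|^2\le c\,(1+\Gamma(\varepsilon))^2 .$$
The conditional mean of $\|\mathbf r_t\|^2$ is $(1-\pi_t')d_t^2\le\varepsilon\pi_t'$. Thus $\mathbb E\sum_t\|\mathbf r_t\|^2\le\varepsilon\,\mathbb E|\mathcal B|$.

**Step 2: The queue.** Each index $t$ creates at most two items. One has $\eta=g_t$. The other exists only if $Z_t=1$, and has $|\eta|\le\lambda_t$.

An item with $\pi=1$ calls Move with $\mathbf v=0$. For any other item, $\|\mathbf v\|_{\mathbf A^{-1}}\le e/\pi\le\frac12$. So every call meets the condition in Step 1 of the proof of Thm. 1.

The vector $\mathbf r_t$ is determined before $Z_t$. Admissibility and (5) therefore give
$$\mathcal E:=\mathbb E\sum_{\text{items}}e^2\le\frac1a\,\mathbb E\sum_t(g_t^2+p_t\lambda_t^2)\|\mathbf r_t\|^2\le\frac{3\varepsilon\,\Gamma(\varepsilon)}\rho .$$

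**Step 3: The regret.** Condition on everything before the coin $\chi$ of an item. The vector $\mathbf v=\eta(\chi/\pi-1)\mathbf r_i$ has mean zero, and $\mathbb E\|\mathbf v\|_{\mathbf A^{-1}}^2\le e^2/\pi\le e^2/\gamma$. By (6), these updates add at most $\mathcal E/(2\gamma)$ to the expectation of the right side of (7).

The revocations they cause are counted in $N$ as before. Steps 2–3 of the proof of Thm. 1 are unchanged. Multiplying by $\mu$, as in the proof of Thm. 2, gives the stated regret.

**Step 4: The cost.** At the end of a round, the vector $\mathbf h$ in (4) equals
$$\sum_{\text{items}}\eta\big(\boldsymbol\phi_i+(\chi/\pi-1)\mathbf r_i\big).$$
An item with $\chi=0$ contributes $\eta(\boldsymbol\phi_i-\mathbf r_i)$, which lies in the span of the basis. So $\mathbf w$ is supported on $\mathcal I$, on $\mathcal B$, and on the items with $\chi=1$. Since $\pi\le2\gamma+e^2/\gamma$ and $\varepsilon\le\gamma\rho$, the expected number of these items is at most
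$$4\gamma T+\mathcal E/\gamma\le4\gamma T+3\Gamma(\varepsilon).$$

Maintaining the inverse Gram matrix of $\mathcal B$ gives $d_t$ and the expansion of $\mathbf r_t$ in $O(1+|\mathcal B|^2)$ time. We keep that expansion only while its index is in $\mathcal I$ or in the queue, which concerns at most $m+1$ indices at a time. By the formulas in the proof of Lemma 1, each Move and each revocation then costs $O(1+m^2+|\mathcal B|^2)$, and there are $O(T)$ of them. The same quantity bounds the remaining storage.

The claim follows from the second-moment bounds on $m$ and $|\mathcal B|$, and from $\Gamma(\rho)\le\Gamma(\varepsilon)$. ∎

**Proof of Corollary 1.** *Upper bound.* For every $x>0$,
$$\Gamma(Tx^{-\beta})\le\int_0^\infty\log\big(1+(x/y)^\beta\big)\,dy=c_\beta\,x ,$$
where $c_\beta$ is finite because $\beta>1$. Let $n=\max\{D,(TD^{\beta-1})^{1/(\beta+1)}\}$, and choose
$$\rho=TD^{-\beta},\qquad\varepsilon=Tn^{-\beta},\qquad\gamma=(D/n)^{\beta-1}.$$
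Then $\alpha B^2=D/\kappa$ and $\varepsilon/(\gamma\rho)=D/n\le1$. Also $\Gamma(\rho)\le c_\beta D$, $\Gamma(\varepsilon)\le c_\beta n$ and $\gamma T\le n^2$. Thm. 3 gives regret $O(\Lambda D/\kappa)$ at cost $O(n^2)$. If $D^\beta\le T$, then $\rho\ge1$ and $\Lambda\le257$.

*Lower bound.* We use the standard construction with random labels. Here $\kappa=L=1$. Split the rounds into $d=\lfloor D\rfloor$ groups of sizes $T_i\ge T/(2d)$. Give group $i$ the feature $\sqrt{Td^{-\beta}/(2T_i)}\,\mathbf e_i$, where the $\mathbf e_i$ are orthonormal. These features have norm at most 1, and $\mathbf K$ has $d$ nonzero eigenvalues, all equal to $Td^{-\beta}/2$.

Draw independent uniform labels $y_t\in\{\pm1\}$, and let $S_i$ be their sum over group $i$. Every player has expected loss at least $T\log2$. Let $\mathbf u$ be the vector in the span of the $\mathbf e_i$ that predicts $\operatorname{sign}(S_i)/\sqrt{2T_i}$ on group $i$. Then $\|\mathbf u\|^2=d^{\beta+1}/T\le B^2$.

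We have $\log(1+e^{-yv})\le\log2-yv/2+v^2/8$, and Khintchine's inequality gives $\mathbb E|S_i|\ge\sqrt{T_i/2}$. The expected regret is therefore at least
$$d\Big(\frac14-\frac1{16}\Big)\ge\frac{3D}{32}.$$
Some fixed label sequence attains at least this value. ∎
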